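\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{pr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{A near-optimal aggregation norm for generalized change-point detection in high-dimensional data sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many multivariate change-point methods combine componentwise contrasts through a norm, and the familiar norms suit either sparse or dense changes. We determine how well one norm can do on all changes at once. The data are $d$ independent Gaussian sequences of length $T$ with known variances, and the changes are in the mean or in the slope. To each change vector we attach an effective magnitude, which we assume to exceed a multiple of $\log^2(Td)$. It determines, up to constants, the localisation error of an oracle that knows the vector apart from the order and signs of its entries. We prove that the Lorentz norm $\sum_i(\sqrt i-\sqrt{i-1})|x|_{(i)}$ matches this oracle at every such vector, within a factor of order $\log d$ in the error for a change in mean and in the squared error for a change in slope. For the $L_2$ and $L_\infty$ norms the worst-case factor is at least a power of $d$. For every symmetric norm that depends on $d$ alone, it is at least of order $\log d/(\log\log d)^2$. Under a similar signal condition at the scale of the minimum spacing, Multivariate Isolate-Detect with the Lorentz norm and two refitting passes finds all change-points, at the cost of a further factor $\log T$.
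\end{abstract}

\noindent\textbf{Keywords:} Change-point localisation; high-dimensional setting; Lorentz norm; mean-dominant norms; piecewise-linear structure.

\section{Introduction}

When many quantities are recorded over the same period, one event may alter the level or the trend of several of them. The analyst rarely knows how many are affected, or by how much. We study the estimation of the times of such events in the model
\begin{equation}\label{model}
X_t=f_t+\epsilon_t\in\R^d,\qquad t=1,\ldots,T,
\end{equation}
where the $\epsilon_t$ are independent $N(0,I_d)$ vectors. Known unequal variances can be removed by rescaling. The signal $f_t$ is either piecewise-constant, or continuous and piecewise-linear.

For one sequence, both types of change can be found by maximising a contrast over intervals that contain a single change-point (Baranowski et al., 2019; Anastasiou and Fryzlewicz, 2022). Localisation rates for changes in slope are studied by Chen (2021) and Yu et al.\ (2022).

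With $d$ sequences, every candidate location has $d$ contrasts, and these must be reduced to one number. Horv\'ath and Hu\v skov\'a (2012) use their $L_2$ norm and Jirak (2015) their $L_\infty$ norm. Cho (2016) works with the ordered contrasts, and Wang and Samworth (2018) project them on an estimated direction. The Multivariate Isolate-Detect (MID) algorithm of Anastasiou and Papanastasiou (2022) handles both types of change and accepts any mean-dominant norm in the sense of Carlstein (1988). Its theory covers $L_\infty$, for which only one component contributes to the rate. In practice its authors switch between $L_2$ and $L_\infty$ according to an estimate of the sparsity. This raises the question that we answer here: which norm should be used, and how much is lost by fixing it in advance?

Existing responses to unknown sparsity combine several statistics. Maeng et al.\ (2026) merge the rankings given by $L_2$ and $L_\infty$, and Kock and Preinerstorfer (2023) combine tests based on many $L_p$ norms. Enikeeva and Harchaoui (2019), Liu et al.\ (2021), Pilliat et al.\ (2023) and Moen et al.\ (2024) scan over sparsity levels or thresholds to detect changes in mean at or near the minimax rate. The closest work is that of Reale et al.\ (2027), on the dating of one change in mean. Over jumps of given sparsity and length, their scan of centred soft-thresholded contrasts attains the sharp error exponent above a transition, and the minimax error up to subpolynomial factors below it. These minimax guarantees refer to the worst vector in a class. We compare a procedure with the best that can be done \emph{at the given vector}, and we include changes in slope.

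Write $x^*_1\ge\cdots\ge x^*_d$ for the ordered absolute entries of $x\in\R^d$. We propose to aggregate with the norm of Lorentz (1950),
\begin{equation}\label{lorentz}
L_{2,1}(x)=\sum_{i=1}^d\big(\sqrt i-\sqrt{i-1}\big)\,x^*_i ,
\end{equation}
which has no tuning parameter. Consider one change whose effective magnitude, defined in \eqref{effective}, exceeds a multiple of $\log^2(Td)$. Measure loss by the absolute error for a change in mean, and by the squared error for a change in slope. We prove that \eqref{lorentz} is within a factor $O(\log d)$ of an oracle that knows the change vector up to order and signs. This holds whatever the number and sizes of its non-zero entries. We also prove that every symmetric norm depending on $d$ alone loses a factor of order at least $\log d/(\log\log d)^2$ in some such problem. The price of using one norm is therefore $(\log d)^{1+o(1)}$.

The oracle is the permutation-invariant one of compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). Measuring the efficiency of a projection by the signal it retains is in the spirit of Aston and Kirch (2018). Weighted sums of ordered entries are familiar as penalties (Bogdan et al., 2015). Our passage from the slope of a convex criterion to a localisation bound, in Lemma \ref{lem:sorted}, follows Section 4 of Reale et al.\ (2027). To our knowledge, the oracle property of \eqref{lorentz} and the lower bound over all norms are new.

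Section \ref{sec:theory} gives the method and the theorems. Section \ref{sec:pract} discusses their use and scope, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Methodology and Theory}\label{sec:theory}

Throughout, $d\ge2$, $T\ge4$ and $\ell=\log(Td)$. We write $\|\cdot\|$ for the Euclidean norm and $\xi$ for a $N(0,I_d)$ vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Methodology}\label{sec:method}

Let $q=0$ in Scenario (S1), changes in mean, and $q=1$ in Scenario (S2), changes in slope. With $(x)_+^0=1\{x>0\}$, the signal is
\[
f_t=p(t)+\sum_{j=1}^N\Delta_j\,(t-r_j)_+^q,\qquad q=r_0<r_1<\cdots<r_{N+1}=T,
\]
where the $r_j$ are integers, $\Delta_j\in\R^d$, and $p$ is a polynomial of degree at most $q$.

For integers $q\le s<e\le T$, the \emph{window} $(s,e)$ uses the times $t=s+1-q,\ldots,e$. It contains the change-points with $s<r_j<e$. For $s<b<e$, subtract from $(t-b)_+^q$ its least squares polynomial fit of degree $q$ on the window. Let $\nu_{s,e}^b$ be the length of the residual, and $g_{s,e}^b\in\R^T$ the normalised residual, extended by zero. If $X$ is the $d\times T$ data matrix, then $Xg_{s,e}^b$ holds, up to sign, the $d$ contrasts used by MID. If the window contains only $r_j$, then
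\begin{equation}\label{contrast}
Xg_{s,e}^b\sim N\big(\ip{g_{s,e}^b}{g_{s,e}^{r_j}}\,\theta,\ I_d\big),\qquad \theta=\nu_{s,e}^{r_j}\Delta_j .
\end{equation}
We call $\theta$ the \emph{normalised change} in that window.

A norm $L$ on $\R^d$ is \emph{symmetric} if it is unchanged by permutations and sign changes of the entries. Every mean-dominant norm, applied to absolute contrasts, is of this kind. A \emph{weight vector} is a $w$ with $w_1\ge\cdots\ge w_d\ge0$, and for $w\ne0$ it defines the symmetric norm $L_w(x)=\ip{w}{x^*}$. The norm \eqref{lorentz} is an example, and $L_{2,1}/\sqrt d$ is mean-dominant. The squared length of its weight vector is
\[
\omega^2=\sum_{i=1}^d\big(\sqrt i-\sqrt{i-1}\big)^2,\qquad \tfrac14\log d\le\omega^2\le1+\tfrac14\log d .
\]

For multiple change-points we use an integer expansion step $\lambda_T\ge1$ and the threshold
\begin{equation}\label{threshold}
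\zeta=\E L_{2,1}(\xi)+4\omega\sqrt\ell .
\end{equation}
A window $(s,e)$ is \emph{significant} if $L_{2,1}(Xg_{s,e}^b)>\zeta$ for some $b$. The procedure has two phases.

\step{Phase 1 (isolation, as in MID).} Start from $(s,e)=(q,T)$. For $k=1,2,\ldots$, examine in turn the windows $(s,\min\{s+k\lambda_T,e\})$ and $(\max\{e-k\lambda_T,s\},e)$. At the first significant one, record its moving end-point. Replace $s$ by this point if the window expanded to the right, replace $e$ by it otherwise, and start again. Stop when none of the windows is significant. Let $\tilde r_1<\cdots<\tilde r_{\hat N}$ be the recorded points, and put $\tilde r_0=q$, $\tilde r_{\hat N+1}=T$.

\step{Phase 2 (refitting).} A pass with trimming $\kappa$ sets
\[
s_j=\lfloor\tilde r_{j-1}+\kappa(\tilde r_j-\tilde r_{j-1})\rfloor,\qquad
e_j=\lceil\tilde r_{j+1}-\kappa(\tilde r_{j+1}-\tilde r_j)\rceil,
\]
and then replaces each $\tilde r_j$ by a maximiser of $L_{2,1}(Xg_{s_j,e_j}^b)$ over $b$. Make one pass with $\kappa=1/4$ and one with $\kappa=1/(4\ell)$. The results are the estimates $\hat r_j$.

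\subsection{Theory}

We begin with one isolated change-point $r$. Write $g_b=g_{q,T}^b$, let $\theta$ be the normalised change in $(q,T)$, and set
\[
\hat r_L\in\operatorname*{argmax}_{q<b<T}L(Xg_b),\qquad m=\min\{r-q,\,T-r\},\qquad
\rho(b,b')=\Big(\frac{|b-b'|}{m}\Big)^{q+1}.
\]
Thus $\rho(\hat r,r)$ is the scaled absolute error in (S1) and the scaled squared error in (S2).

\subsubsection{The oracle benchmark}

Let $\Pi$ be a uniformly distributed signed permutation matrix, independent of $\xi$. The \emph{effective magnitude} of $\theta$ is
\begin{equation}\label{effective}
\A(\theta)=\E\|\psi_\theta(\theta+\xi)\|,\qquad \psi_\theta(x)=\E(\Pi\theta\mid\Pi\theta+\xi=x).
\end{equation}
By Lemma \ref{lem:slope}, it is the largest expected signal retained by projecting on a data-dependent direction that treats the components symmetrically. Our signal condition is as follows.
\begin{itemize}
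\item[(A1)] $\A(\theta)\ge C_0\ell^2$, where $C_0$ is a sufficiently large absolute constant.
\end{itemize}
The first theorem identifies $\A(\theta)^{-2}$ as the order of the oracle's loss.

\begin{theorem}\label{thm:oracle}
Consider model \eqref{model} with one change-point, in (S1) or (S2).

(a) Suppose that $0<|b-r|\le m/2$ and $\rho(b,r)\le c/\A(\theta)^2$. For every estimator $\hat r$, there are a location $r'\in\{r,b\}$ and a signed permutation of $\theta$ such that, with this location and normalised change,
\[
\Prob(|\hat r-r'|\ge|b-r|/2)\ge2/5 .
\]
If $\hat r$ is invariant under signed permutations of the components, this holds at $\theta$ itself.

(b) Under (A1), there is a weight vector $v$, depending only on $\theta^*$, such that for all $x>0$,
\[
\Prob\big(\rho(\hat r_{L_v},r)\ge x/\A(\theta)^2\big)\le Ce^{-cx}+(Td)^{-6}.
\]
\end{theorem}

\subsubsection{The choice of norm}

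Fix the scenario. The \emph{loss factor} $\Lambda(L)$ of a symmetric norm on $\R^d$ is the infimum of the $\Lambda\ge1$ such that
\begin{equation}\label{loss}
\Prob\big(\rho(\hat r_L,r)>\Lambda/\A(\theta)^2\big)\le1/4\quad\text{for all $T$, $r$ and $\theta$ satisfying (A1).}
\end{equation}
The next two theorems are our main results.

\begin{theorem}\label{thm:upper}
Consider model \eqref{model} with one change-point, in (S1) or (S2). For every $\theta$ satisfying (A1) and every $x>0$,
\[
\Prob\big(\rho(\hat r_{L_{2,1}},r)\ge x\,\omega^2/\A(\theta)^2\big)\le Ce^{-cx}+(Td)^{-6}.
\]
In particular, $\Lambda(L_{2,1})\le C\log d$.
\end{theorem}

\begin{theorem}\label{thm:lower}
In either scenario, the following hold when $d$ exceeds an absolute constant.

(a) Every symmetric norm $L$ on $\R^d$ has $\Lambda(L)\ge c\log d/(\log\log d)^2$.

(b) Every norm of the form $L_w$ has $\Lambda(L_w)\ge c\log d$.

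(c) $\Lambda(L_\infty)\ge cd$ and $\Lambda(L_2)\ge c\sqrt d$.
\end{theorem}

Theorem \ref{thm:upper} rests on an exact identity. By \eqref{contrast}, moving the candidate away from $r$ shrinks the signal along the ray through $\theta$. The mean of $L_w$ then falls at the rate $\E\ip{\nabla L_w(x)}{\theta}$, where $x=\theta+\xi$. In this expectation $\theta$ may be replaced by $\psi_\theta(x)$, whose entries have the same signs and the same order as those of $x$. Hence
\begin{equation}\label{key}
\E\ip{\nabla L_w(x)}{\theta}=\E L_w(\psi_\theta(x)).
\end{equation}
Since $L_{2,1}\ge\|\cdot\|$, the rate for the Lorentz norm is at least $\A(\theta)$, although the norm makes no reference to $\theta$. The noise is inflated by the length of the gradient, which is $\omega$.

Theorem \ref{thm:lower}(a) comes from a conflict between convexity and homogeneity. A group of many weak entries can have an effective magnitude about $\log d$ times the distance by which it moves the ordered contrasts. It can therefore be hidden behind a few strong entries that are less informative. To use such a group, the gradient of $L$ must put weight on a new range of ranks, and convexity prevents it from releasing the weight on the earlier ranks. This can be repeated about $\log d/\log\log d$ times, and the gradient grows geometrically. Homogeneity limits the growth, because a norm has the same gradient at $x$ and at large multiples of $x$, where the best direction is $x$ itself.

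\subsubsection{Multiple change-points}

Let $\delta_T=\min_j(r_j-r_{j-1})$, $H=\lfloor\delta_T/20\rfloor$ and $m_j=\min\{r_j-r_{j-1},r_{j+1}-r_j\}$. Define
\[
\theta_j=\nu_{r_{j-1},r_{j+1}}^{r_j}\Delta_j,\qquad \underline\theta_j=\nu_{r_j-H,\,r_j+H}^{r_j}\Delta_j .
\]
The first is the normalised change in the largest window that isolates $r_j$. The second is $\Delta_j$ times a factor of order $\delta_T^{q+1/2}$. We assume the following.
\begin{itemize}
\item[(A2)] $1\le\lambda_T\le\delta_T/20$, and $\A(\underline\theta_j)\ge C_0\ell^2$ for $j=1,\ldots,N$.
\end{itemize}

\begin{theorem}\label{thm:mid}
Consider model \eqref{model} in (S1) or (S2), and assume (A2). With probability at least $1-C/T$, the procedure of Section \ref{sec:method} gives $\hat N=N$ and
\[
\Big(\frac{|\hat r_j-r_j|}{m_j}\Big)^{q+1}\le\frac{C\log d\,\log T}{\A(\theta_j)^2},\qquad j=1,\ldots,N .
\]
\end{theorem}

The number of change-points may grow with $T$ and $d$, and each may have its own pattern of affected components. Every $r_j$ is compared with an oracle that is given $\theta_j^*$ and works in the window $(r_{j-1},r_{j+1})$.

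\section{Practicalities and variants}\label{sec:pract}

\subsection{Choice of parameter values}

The threshold \eqref{threshold} depends only on $T$ and $d$, since $\E L_{2,1}(\xi)$ is a weighted sum of expected half-normal order statistics. Evaluating the norm requires one sort, and no estimate of sparsity is needed. The factor $\omega^2$ grows slowly: it is below $3.4$ for $d=10^4$. We have not optimised the other constants, and we report no numerical study.

\subsection{The signal condition}

Let $Z\sim N(0,1)$. Lemma \ref{lem:slope} shows that, for every $\tau\ge0$,
\begin{equation}\label{hc}
\A(\theta)\ge\frac{\sum_j|\theta_{(j)}|\,\Prob(|Z-\tau|\le|\theta_{(j)}|)}{2\big\{1+2\sum_j\Prob(|\theta_{(j)}+Z|>\tau)\big\}^{1/2}},
\end{equation}
where $\theta_{(j)}$ denotes the $j$th entry of $\theta$. The right side is essentially the signal-to-noise ratio of higher criticism. Suppose that $d^{1-\beta}$ entries equal $(2\varrho\log d)^{1/2}$, with $1/2<\beta<1$, and that the rest vanish. By the calculation in Donoho and Jin (2004), the best $\tau$ makes \eqref{hc} a positive power of $d$ whenever $\varrho$ lies above their detection boundary. So (A1) holds throughout the interior of the detectable region if $\log T=d^{o(1)}$.

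For a change in a single component, (A2) is stronger than the condition of Anastasiou and Papanastasiou (2022) by a power of $\ell$.

\subsection{Scope of the lower bound}

In Theorem \ref{thm:lower}, the norm may depend on $d$ but not on $T$ or on the data. The worst case in \eqref{loss} includes the length of the series, and the proof uses lengths at which an error of one time step already violates \eqref{loss}. The theorem makes no claim about data-dependent norms, or about criteria that are not homogeneous, such as that of Reale et al.\ (2027).

\section{Conclusion}\label{sec:concl}

Under independent Gaussian noise of known variance and a polylogarithmic signal condition, one explicit norm locates sparse, dense and mixed changes almost as well as any procedure that treats the components symmetrically. This holds for changes in mean and in slope. Its loss factor has the smallest possible order among weighted sums of ordered contrasts. Among all symmetric norms it is optimal up to a factor $(\log\log d)^2$, and we have not closed this gap. Estimated variances and dependence between components also remain to be treated.

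\begin{thebibliography}{99}\small
\bibitem{AF} Anastasiou, A. and P. Fryzlewicz (2022). Detecting multiple generalized change-points by isolating single ones. \emph{Metrika} 85, 141--174.
\bibitem{AP} Anastasiou, A. and A. Papanastasiou (2022). Generalized multiple change-point detection in the structure of multivariate, possibly high-dimensional, data sequences. arXiv:2211.06856.
\bibitem{AK} Aston, J. A. D. and C. Kirch (2018). High dimensional efficiency with applications to change point tests. \emph{Electron. J. Stat.} 12, 1901--1947.
\bibitem{BCF} Baranowski, R., Y. Chen, and P. Fryzlewicz (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B} 81, 649--672.
\bibitem{Bog} Bogdan, M., E. van den Berg, C. Sabatti, W. Su, and E. J. Cand\`es (2015). SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.} 9, 1103--1140.
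\bibitem{Car} Carlstein, E. (1988). Nonparametric change-point estimation. \emph{Ann. Statist.} 16, 188--197.
\bibitem{Chen} Chen, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. \emph{Biometrika} 108, 215--222.
\bibitem{Cho} Cho, H. (2016). Change-point detection in panel data via double CUSUM statistic. \emph{Electron. J. Stat.} 10, 2000--2038.
\bibitem{DJ} Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\bibitem{EH} Enikeeva, F. and Z. Harchaoui (2019). High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.} 47, 2051--2079.
\bibitem{GR} Greenshtein, E. and Y. Ritov (2009). Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.} 57, 266--275.
\bibitem{HH} Horv\'ath, L. and M. Hu\v skov\'a (2012). Change-point detection in panel data. \emph{J. Time Series Anal.} 33, 631--648.
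\bibitem{Jir} Jirak, M. (2015). Uniform change point tests in high dimension. \emph{Ann. Statist.} 43, 2451--2483.
\bibitem{KP} Kock, A. B. and D. Preinerstorfer (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \emph{Bernoulli} 29, 2544--2573.
\bibitem{LGS} Liu, H., C. Gao, and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
\bibitem{Lor} Lorentz, G. G. (1950). Some new functional spaces. \emph{Ann. of Math.} 51, 37--55.
\bibitem{MWF} Maeng, H., T. Wang, and P. Fryzlewicz (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.
\bibitem{MGT} Moen, P. A. J., I. K. Glad, and M. Tveten (2024). Efficient sparsity adaptive changepoint estimation. \emph{Electron. J. Stat.} 18, 3970--4038.
\bibitem{PCV} Pilliat, E., A. Carpentier, and N. Verzelen (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17, 1240--1315.
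\bibitem{RPR} Reale, M., C. Price, and B. Robertson (2027). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
\bibitem{Rob} Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}, 131--148.
\bibitem{Roc} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{WS} Wang, T. and R. J. Samworth (2018). High-dimensional changepoint estimation via sparse projection. \emph{J. R. Stat. Soc. B} 80, 57--83.
\bibitem{YCX} Yu, Y., S. Chatterjee, and H. Xu (2022). Localising change points in piecewise polynomials of general degrees. \emph{Electron. J. Stat.} 16, 1855--1890.
\end{thebibliography}

\appendix
\section{Preliminary results}

Put $\gamma=4\sqrt\ell$, and note that $\omega^2\le\ell$. By Gaussian concentration, a $K$-Lipschitz function of $\xi$ differs from its mean by more than $K\gamma$ with probability at most $2e^{-8\ell}$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

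Let $x$ have distinct non-zero absolute entries, as a Gaussian vector does almost surely. For a weight vector $w$, let $w[x]$ have the signs of $x$, and absolute value $w_i$ at the position of $x_i^*$. This is the gradient of the $\|w\|$-Lipschitz function $L_w$. When $w$ consists of $i$ ones followed by zeros, we write $S_i(x)$ for $L_w(x)$ and $I_i(x)$ for $w[x]$. With $w_{d+1}=0$, summation by parts gives
\begin{equation}\label{abel}
w[x]=\sum_i(w_i-w_{i+1})I_i(x),\qquad L_w(x)=\sum_i(w_i-w_{i+1})S_i(x).
\end{equation}
The triangle and Cauchy--Schwarz inequalities then give
\begin{equation}\label{dom}
\|w\|\le\sum_i(w_i-w_{i+1})\sqrt i=L_{2,1}(w)\le\omega\|w\|.
\end{equation}
If $y$ is the gradient at $x$ of a convex function invariant under signed permutations $P$, then $\ip{y}{Px-x}\le0$ for all $P$. Therefore
\begin{equation}\label{order}
y=y^*[x].
\end{equation}

\begin{lemma}\label{lem:geom}
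The quantity $(\nu_{s,e}^b)^2$ is of exact order $\min\{b-s,e-b\}^{2q+1}$ and increases with the window. If $b-s$ and $e-b$ are each reduced by a proportion at most $\kappa$, then $\nu_{s,e}^b$ is multiplied by at least $(1-\kappa)^3$. Moreover,
\begin{align}
1-\ip{g_b}{g_r}^2&\ge c\min\{1,\rho(b,r)\}&&\text{for all }b,\label{geomlow}\\
\|g_b-g_{b'}\|^2&\le C\rho(b,b')&&\text{if }|b-r|,|b'-r|\le m/2.\label{geomup}
\end{align}
\end{lemma}

\begin{proof}
With $i=b-s$ and $k=e-b$, the square of $\nu_{s,e}^b$ is $ik/(i+k)$ in (S1). In (S2), the formula for the contrast in Baranowski et al.\ (2019) gives
\[
(\nu_{s,e}^b)^2=\frac{i(i+1)k(k+1)(2ik+i+k+2)}{6(i+k)(i+k+1)(i+k+2)} .
\]
The claims about order and shrinkage follow. Monotonicity holds because $\nu_{s,e}^b$ is a least squares distance.

The difference $(t-b)_+^q-(t-b')_+^q$ has length $|b-b'|^{1/2}$ in (S1). In (S2), after subtraction of a constant if necessary, it is bounded by $|b-b'|$ and supported on $Cm$ points. Dividing by $\nu_{q,T}^b\ge cm^{q+1/2}$ proves \eqref{geomup}.

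For \eqref{geomlow}, take $b>r$; the other case follows by reversing time. The product of $\nu_{q,T}^r$ and $(1-\ip{g_b}{g_r}^2)^{1/2}$ is the distance from $(t-r)_+^q$ to the span of $(t-b)_+^q$ and the polynomials of degree at most $q$. Members of the span are polynomials for $t\le b$, so the distance is at least $\nu_{q,b}^r$. This settles (S1), and also (S2) when $b-r\ge m/2$.

In the remaining case, the difference between a member of the span and $(t-r)_+$ is one line on $[r-m,r]$ and another on $[b,r+m]$. The values of these lines at $b$ differ by $b-r$. One of them is thus at least $(b-r)/2$ in absolute value at $b$, and its sum of squares over its interval is at least $c(b-r)^2m$.
\end{proof}

Define $\sigma_w(\theta)=\E\ip{w[\theta+\xi]}{\theta}$ and $\sigma_i(\theta)=\E\ip{I_i(\theta+\xi)}{\theta}$. The function $t\mapsto\E L_w(t\theta+\xi)$ is even and convex, with derivative $\sigma_w(t\theta)/t$.

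\begin{lemma}\label{lem:slope}
(a) $\A(\theta)$ is the maximum of $\E\ip{u(\theta+\xi)}{\theta}$ over maps with $\|u(x)\|\le1$ and $u(Px)=Pu(x)$ for all signed permutations $P$. Also $\sigma_w(\theta)=\E L_w(\psi_\theta(\theta+\xi))$.

(b) $\A(t\theta)$ is non-decreasing in $t\ge0$. We have $\A(\theta)\ge\|\theta\|-2\sqrt d$ and $\A(\theta)\ge\|\theta\|_\infty-\gamma$, and \eqref{hc} holds.

(c) For $0<t\le1$,
\[
\sigma_w(t\theta)\ge t^2e^{-8(1-t)\ell}\big\{\sigma_w(\theta)-w_1e^{-5\ell}\|\theta\|_\infty\big\}.
\]
\end{lemma}

\begin{proof}
\textbf{(a)} For such a map $u$, the expectation is unchanged if $\theta$ is replaced by $\Pi\theta$. Conditioning on $\Pi\theta+\xi$ shows that it equals $\E\ip{u(x)}{\psi_\theta(x)}$, with $x=\theta+\xi$. This is largest for $u=\psi_\theta/\|\psi_\theta\|$. Next, $\psi_\theta$ is the gradient of the invariant convex function
\[
F(x)=\log\E\exp\ip{\Pi\theta}{x}.
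\]
By \eqref{order}, $\ip{w[x]}{\psi_\theta(x)}=L_w(\psi_\theta(x))$, which gives \eqref{key}.

\textbf{(b)} For $t\le1$, the observation $\Pi\theta+\xi/t$ can be generated by adding independent noise to $\Pi\theta+\xi$. Jensen's inequality gives $\A(t\theta)\le t\A(\theta)$. The next two bounds follow from (a) with $u(x)=x/\|x\|$ and $u=I_1$.

Let $\tau_{ij}$ be the $i$th largest absolute entry of $\theta+\xi$ after deletion of entry $j$, with $\tau_{dj}=0$. Entry $j$ is among the $i$ largest exactly when its absolute value exceeds $\tau_{ij}$. Hence
\begin{equation}\label{loo}
\sigma_i(\theta)=\sum_j|\theta_{(j)}|\,\E B(|\theta_{(j)}|,\tau_{ij}),\qquad B(a,\tau)=\int_{\tau-a}^{\tau+a}\phi(y)\,dy,
\end{equation}
and $B$ decreases in $\tau\ge0$. Take $i=\min\{d,\lceil2\sum_j\Prob(|\theta_{(j)}+Z|>\tau)\rceil\}$. Markov's inequality gives $\Prob(\tau_{ij}\le\tau)\ge1/2$. Since $\A(\theta)\ge\sigma_i(\theta)/\sqrt i$ by (a), we obtain \eqref{hc}.

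\textbf{(c)} Let $\tau'_{ij}$ be the corresponding order statistic of $t\theta+\xi$. If $\|\xi\|_\infty\le\gamma$, then $\tau'_{ij}\le t\tau_{ij}+(1-t)\gamma$. Since $\{ty+(1-t)\gamma\}^2\le y^2+(1-t)\gamma^2$, on this event
\[
B(ta,\tau'_{ij})\ge t\int_{\tau_{ij}-a}^{\tau_{ij}+a}\phi\big(ty+(1-t)\gamma\big)\,dy\ge te^{-8(1-t)\ell}B(a,\tau_{ij}).
\]
The complementary event contributes at most $2d^2e^{-8\ell}\|\theta\|_\infty\le e^{-5\ell}\|\theta\|_\infty$ to \eqref{loo}. Now sum over $i$ using \eqref{abel}.
\end{proof}

\begin{lemma}\label{lem:sorted}
Let $a=\sigma_w(\theta)/\|w\|$, and suppose that $a\ge C\ell^{3/2}+2e^{-5\ell}\|\theta\|_\infty$. Then
\[
\Prob\big(\rho(\hat r_{L_w},r)\ge x/a^2\big)\le Ce^{-cx}+e^{-6\ell}\qquad(x>0).
\]
The same holds, with the same $\ell$, in any window containing one change-point.
\end{lemma}

\begin{proof}
Take $\|w\|=1$. Write $Xg_b=c_b\theta+\xi_b$ with $c_b=\ip{g_b}{g_r}$, and put $G(t)=\E L_w(t\theta+\xi)$. Let $\eta=c_0/\ell$ for a small absolute constant $c_0$. Lemma \ref{lem:slope}(c) gives $G'\ge ca$ on $[1-2\eta,1]$. Outside an event of probability $6Te^{-8\ell}\le e^{-6\ell}$,
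\[
|L_w(t\theta+\xi_b)-G(t)|\le\gamma\quad\text{for all $b$ and }t\in\{c_b,1-\eta,1-2\eta\}.
\]
We work on this event. By assumption, $c\eta a>4\gamma$. So every $b$ with $|c_b|\le1-\eta$ has a smaller criterion than $r$. By Lemma \ref{lem:geom}, the other candidates satisfy $|b-r|\le m/2$ and $c_b>0$. For them, convexity along the ray and \eqref{geomlow} give
\[
L_w(\theta+\xi_b)-L_w(c_b\theta+\xi_b)\ge\frac{1-c_b}{\eta}\big\{G(1-\eta)-G(1-2\eta)-2\gamma\big\}\ge ca\,\rho(b,r).
\]
With $U_b=L_w(\theta+\xi_b)$, a maximiser $b$ must therefore satisfy $U_b-U_r\ge ca\,\rho(b,r)$.

The vectors $\xi_b+\xi_{b'}$ and $\xi_b-\xi_{b'}$ are independent. Given the first, $U_b-U_{b'}$ is an odd $1$-Lipschitz function of the second. It is thus centred and sub-Gaussian, with variance proxy $\|g_b-g_{b'}\|^2\le C\rho(b,b')$. In the metric $\rho^{1/2}$, the set $\{b:\rho(b,r)\le y\}$ has diameter and entropy integral at most $C\sqrt y$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) shows that the maximum of $U_b-U_r$ over the remaining candidates in this set exceeds $z\sqrt y$ with probability at most $Ce^{-cz^2}$. Hence a maximiser has $y/2\le\rho(b,r)\le y$ with probability at most $Ce^{-ca^2y}$. Summing over $y=2^kx/a^2$, $k\ge1$, proves the bound for $x\ge1$. For $x<1$ it is trivial.
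\end{proof}

\section{Proofs of Theorems \ref{thm:oracle} and \ref{thm:upper}}

Under (A1), Lemma \ref{lem:slope}(b) gives $\|\theta\|_\infty\le2\A(\theta)$. The assumption of Lemma \ref{lem:sorted} therefore holds whenever $a\ge\A(\theta)/(3\omega)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:slope}(a) and \eqref{dom}, the Lorentz weights satisfy
\begin{equation}\label{lorslope}
\sigma_w(\theta)=\E L_{2,1}(\psi_\theta(\theta+\xi))\ge\A(\theta).
\end{equation}
Apply Lemma \ref{lem:sorted}, in which $a\ge\A(\theta)/\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
\textbf{(a)} For a unit vector $g$, let $P_g$ be the law of $X$ when the signal matrix is $\Pi\theta g^\top$. Its density relative to pure noise is $\exp\{F(Xg)-\|\theta\|^2/2\}$. Move $g$ at unit speed along the great circle from $g_r$ to $g_b$, with velocity $\dot g\perp g$. The logarithmic derivative of the density is $\ip{\psi_\theta(Xg)}{X\dot g}$. Under $P_g$, the vector $X\dot g$ is standard normal and independent of $Xg$. The derivative therefore has mean absolute value $(2/\pi)^{1/2}\A(\theta)$.

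By \eqref{geomup}, the total variation distance between $P_{g_r}$ and $P_{g_b}$ is at most $C\rho(b,r)^{1/2}\A(\theta)\le1/5$. The two error probabilities, averaged over $\Pi$, thus add up to at least $4/5$. For an invariant estimator they do not depend on $\Pi$.

\textbf{(b)} Let $x=\theta+\xi$ and $v=\E\{\psi_\theta(x)^*\}$. Then $\sigma_w(\theta)=\ip wv$ for all $w$, so $\sigma_v(\theta)/\|v\|=\|v\|$. By Lemma \ref{lem:sorted}, it is enough to prove $\|v\|\ge\A(\theta)/3$.

Let $\eta=1/(20\ell)$. By convexity,
\[
\ip{I_i(x)}{\theta}\le D_i:=\{S_i((1+\eta)\theta+\xi)-S_i(\theta+\xi)\}/\eta .
\]
Lemma \ref{lem:slope}(c), applied to $(1+\eta)\theta$, gives
\[
\E D_i\le\sigma_i((1+\eta)\theta)/(1+\eta)\le2\sigma_i(\theta)+e^{-5\ell}\|\theta\|_\infty .
\]
As $D_i$ is $(2\sqrt i/\eta)$-Lipschitz in $\xi$, we have $\E\max_i(D_i-\E D_i)_+/\sqrt i\le C\ell^{3/2}$. Let $u$ be the random weight vector $\psi_\theta(x)^*/\|\psi_\theta(x)\|$. By Lemma \ref{lem:slope}(a) and \eqref{abel}--\eqref{order},
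\[
\A(\theta)=\E\sum_i(u_i-u_{i+1})\ip{I_i(x)}{\theta}\le2\E\ip uv+e^{-5\ell}\|\theta\|_\infty+C\omega\ell^{3/2}.
\]
Under (A1), the right side is at most $2\|v\|+\A(\theta)/3$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $\Lambda\ge1$ be any number for which \eqref{loss} holds. Recall that a subgradient $y$ of $L$ at $x$ satisfies $\ip yx=L(x)$ and $\ip y{x'}\le L(x')$ for all $x'$.

\step{Step 1: Adjacent candidates.} Suppose that $\A(\theta)^2/\Lambda$ is large. Let $m$ be the largest integer with $m^{q+1}<\A(\theta)^2/\Lambda$, and take $r=q+m$ and $T=q+2m$. Any estimate other than $r$ then has $\rho>\Lambda/\A(\theta)^2$. Since $T\le2\A(\theta)^2+1$, condition (A1) holds if $\A(\theta)\ge d^{1/8}$ and $d$ is large.

Let $\alpha$ be the angle between $g_r$ and $g_{r+1}$. The contrasts at these candidates can be written as
\[
x_0=\theta+\xi,\qquad x_1=x_0\cos\alpha+W\sin\alpha=\theta\cos\alpha+\xi',
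\]
where $W\sim N(0,I_d)$ is independent of $\xi$. The pair $(\xi,\xi')$ is exchangeable. From \eqref{loss} and Lemma \ref{lem:geom},
\begin{equation}\label{pair}
\Prob\big(L(x_1)>L(x_0)\big)\le1/4,\qquad 0<\alpha\le C\sqrt\Lambda/\A(\theta).
\end{equation}

\step{Step 2: Strong signals, and parts (b) and (c).} We show that
\begin{equation}\label{grad}
\|y\|\le C\sqrt\Lambda\,L(x)/\|x\|\quad\text{for every subgradient $y$ of $L$ at every }x\ne0 .
\end{equation}
Let $L$ be differentiable at $x$. Take $\theta=tx$, and let $y_0=\nabla L(x_0)$. Since $L(x_1)\ge L(x_0)\cos\alpha+\ip{y_0}{W}\sin\alpha$,
\[
\Prob\big(L(x_1)>L(x_0)\mid x_0\big)\ge\bar\Phi\big(\alpha L(x_0)/\|y_0\|\big).
\]
As $t\to\infty$, we have $y_0\to\nabla L(x)$ and $L(x_0)/t\to L(x)$ in probability, while $\A(tx)\ge t\|x\|-2\sqrt d$. So \eqref{pair} gives \eqref{grad} at $x$. Every subgradient lies in the closed convex hull of limits of gradients (Rockafellar, 1970, Theorem 25.6), so \eqref{grad} holds in general.

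For $L=L_w$, the vector $w$ is a subgradient at the vector of $i$ ones followed by zeros. Thus $w_1+\cdots+w_i\ge c\|w\|\sqrt{i/\Lambda}$ for all $i$. Summation by parts gives $\omega\|w\|\ge L_{2,1}(w)\ge c\|w\|\omega^2/\sqrt\Lambda$, which is (b). For $L_\infty$, use \eqref{grad} with $x=(1,\ldots,1)$ and $y=(1,0,\ldots,0)$.

For $L_2$, let all entries of $\theta$ equal $d^{-1/4}$. The $j$th entry of $\psi_\theta(x)$ is then $d^{-1/4}\tanh(d^{-1/4}x_{(j)})$, so $\A(\theta)\le\sqrt2$. By Theorem \ref{thm:oracle}(a), for a suitable absolute constant $T$, there is a location that $\hat r_{L_2}$ misses with probability at least $2/5$. The law of $\hat r_{L_2}$ depends on $\theta$ only through $\|\theta\|$. The same is therefore true at $(d^{1/4},0,\ldots,0)$, whose effective magnitude is at least $d^{1/4}/2$. This proves (c).

\medskip
It remains to prove (a). From now on, $\ell=\log d$ and $\gamma=4\sqrt\ell$. The dimension $d$ is large, and $o(1)$ terms tend to zero as $d\to\infty$, uniformly in $L$.

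\step{Step 3: Stability of ranks.} Let $x=\theta+\xi$ for any $\theta$. Let $v$ be a weight vector with $\|v\|\le1$, and let $1/d\le\varepsilon\le1/\gamma$. We claim that
\begin{equation}\label{stable}
\E\sup_{\|x'-x\|_\infty\le\varepsilon}\|v[x']-v[x]\|\le C\omega\sqrt{\varepsilon\gamma}.
\end{equation}
With $\tau_{ij}$ as in \eqref{loo}, the $j$th entries of $I_i(x')$ and $I_i(x)$ can differ only if $||x_{(j)}|-\tau_{ij}|\le2\varepsilon$. Condition on $\tau_{ij}$, and consider such a value of $x_{(j)}$ within $\gamma$ of its mean. Moving it away from zero by between $2\varepsilon$ and $2\varepsilon+1/\gamma$ takes its absolute value past $\tau_{ij}$, and changes the density by a bounded factor. Hence
\[
\Prob\big(||x_{(j)}|-\tau_{ij}|\le2\varepsilon\big)\le C\varepsilon\gamma\,\Prob(|x_{(j)}|>\tau_{ij})+2e^{-8\ell}.
\]
The probabilities on the right sum over $j$ to $i$. So $\E\sup\|I_i(x')-I_i(x)\|^2\le C\varepsilon\gamma i$, and \eqref{abel} and \eqref{dom} give \eqref{stable}.

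\step{Step 4: A group of weak entries.} For an integer $s\in[d^{1/4},d^{1/2}]$, define
\[
2d\,\bar\Phi(\tau)=s,\qquad\mu=7\tau/8,\qquad k=\lceil s/\bar\Phi(\tau/8)\rceil,\qquad\eta=\mu^{-2}.
\]
Then $c\ell\le\mu^2\le C\ell$ and $k\le d^{0.6}$. Let $\theta^\circ$ have $k$ entries equal to $\mu$ and the rest zero, and put $z=\E\xi^*$. We show that, for $0\le t\le1+\eta$,
\begin{equation}\label{weak}
0\le\E S_i(t\theta^\circ+\xi)-S_i(z)\le C\frac{\sqrt s}{\mu}R_i+C\gamma\sqrt i,\qquad
R_i=\sqrt s\min\big\{(i/s)^{2/3},(i/s)^{1/3}\big\}.
\end{equation}
The mean is even and convex in $t$. This gives the left inequality and reduces the right one to $t=1+\eta$.

Define $a_i\ge0$ by $2d\,\bar\Phi(a_i)=i$. The number of entries of $\xi$ exceeding $a_i$ in absolute value has mean $i$ and variance at most $i$. Comparing their absolute sum with $S_i(\xi)$ gives
\[
S_i(z)=\E S_i(\xi)\ge ia_i+d\,\E(|Z|-a_i)_+-C\gamma\sqrt i .
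\]
On the other hand, $S_i(x)\le ia+\sum_j(|x_{(j)}|-a)_+$ for every $a\ge0$. With $Q(y)=\E(Z-y)_+$, the difference in \eqref{weak} is therefore at most
\begin{equation}\label{weak2}
i(a-a_i)+2kQ(a-\mu-1/\mu)+C\gamma\sqrt i\qquad\text{for every }a\ge a_i .
\end{equation}
The function $Q$ is log-concave, and the usual bounds on Mills' ratio give $y\le-Q'(y)/Q(y)\le y+2$ for $y\ge0$. Bounding $\log Q$ by its tangent at $\tau/8=\tau-\mu$, we obtain
\[
kQ(a-\mu-1/\mu)\le C(s/\mu)e^{p(\tau-a)}\qquad\text{for some }p\in[\tau/8,\tau/6]\text{ and all }a .
\]
If $i\ge s$, take $a=a_i\le\tau$ in \eqref{weak2}. Since $i/s\ge\phi(a_i)/\phi(\tau)\ge e^{\tau(\tau-a_i)/2}$, the middle term is at most $C(s/\mu)(i/s)^{1/3}$. If $i<s$, take $a=a_i+p^{-1}\log(s/i)$ and note that $a_i\ge\tau$. The first two terms are then at most $C(i/\mu)\{1+\log(s/i)\}\le C(s/\mu)(i/s)^{2/3}$. This proves \eqref{weak}.

\step{Step 5: The inductive claim.} Let $\kappa$ be a small absolute constant, fixed in Step 7. We may assume that $\Lambda\le c_1\ell$, where $c_1\le1$ is small in terms of $\kappa$, since otherwise (a) holds. Note that $(2d/\pi)^{1/2}\le\|z\|\le\sqrt d$, and scale $L$ so that $L(z)=\|z\|$. Put $K=\lceil\ell\rceil^{30}$ and $M=4C\sqrt\Lambda$, with $C$ from \eqref{grad}.

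Let $\mathcal W_n$ be the set of weight vectors $w$ such that
\[
L_w\le L,\qquad\|w\|\le M,\qquad\ip wz\ge L(z)-M\sqrt n .
\]
Write $\Gamma_n(w)=\|(w_1,\ldots,w_n)\|$. In Steps 6 and 7 we prove the following.

\smallskip\noindent\emph{Claim.} If $d^{1/4}\le n\le d^{1/2}/K^2$ and $u\in\mathcal W_n$, then some $w\in\mathcal W_{nK^2}$ satisfies
\begin{equation}\label{growth}
1+\Gamma_{nK^2}(w)^2\ge(1+\kappa^2/\Lambda)\{1+\Gamma_n(u)^2\}.
\end{equation}

The claim implies (a). By \eqref{grad}, an ordered subgradient of $L$ at $z$ belongs to every $\mathcal W_n$. Starting from it, with $n=\lceil d^{1/4}\rceil$, we can apply the claim $J\ge c\ell/\log\ell$ times. Then $(1+\kappa^2/\Lambda)^J\le1+M^2\le C\ell$, so $\Lambda\ge c\ell/(\log\ell)^2$.

\step{Step 6: Hiding the weak entries.} Fix $n$ and $u$ as in the claim, and write
\[
\Gamma=\Gamma_n(u)>0,\qquad G=(1+\Gamma^2)^{1/2},\qquad h=(u_1,\ldots,u_n,0,\ldots,0)/\Gamma .
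\]
Apply Step 4 with $s=nK$, placing the non-zero entries of $\theta^\circ$ at positions $n+1,\ldots,n+k$. Set
\[
\theta=Vh+\theta^\circ,\qquad V=\kappa\mu\sqrt{s/\Lambda}.
\]
With the $\tau$ of Step 4, the numerator in \eqref{hc} is at least $\mu s/2$, and the sum in the denominator is at most $5s$. So $\A(\theta)\ge c\mu\sqrt s\ge d^{1/8}$, and Step 1 applies with
\begin{equation}\label{alpha}
\alpha\le C\sqrt\Lambda/(\mu\sqrt s).
\end{equation}

For $t\in\{\cos\alpha,1,1+\eta\}$, put $y^t=t\theta+\xi'$, so that $y^{\cos\alpha}=x_1$. Let $\mathcal E$ be the event that $\|\xi'\|_\infty\le\gamma$ and that, for these three values of $t$ and all $i$,
\[
\|y^t\|\ge\sqrt d/2,\qquad|S_i(t\theta^\circ+\xi')-\E S_i(t\theta^\circ+\xi')|\le\gamma\sqrt i .
\]
It has probability $1-o(1)$. Since $h$ has at most $n$ non-zero entries, every $y\in\R^d$ satisfies
\[
0\le S_i(tVh)+S_i(y)-S_i(tVh+y)\le2\min\{i,n\}\|y\|_\infty\le2\sqrt{ni}\,\|y\|_\infty .
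\]
We use this with $y=t\theta^\circ+\xi'$, for which $\|y\|_\infty\le C\gamma$ on $\mathcal E$.

The increments of $R_i$ lie between $0$ and $R_i/i$. Their squares sum to at most $C$, and to at most $CK^{-1/3}$ outside the range $n<i\le nK^2$. Write $\beta(w)=\|(w_{n+1},\ldots,w_{nK^2})\|$. Combining the last two displays with \eqref{weak}, \eqref{abel} and \eqref{dom}, we find that on $\mathcal E$, for all weight vectors $w$,
\begin{equation}\label{sandwich}
-\varepsilon\|w\|\le L_w(y^t)-\ip{w}{z+tVh}\le C_1\frac{\sqrt s}{\mu}\beta(w)+\varepsilon\|w\|,\qquad\varepsilon=\sqrt s\,\ell^{-5}.
\end{equation}
Here $C_1\ge1$ is absolute, and $\varepsilon$ absorbs the terms $C\gamma\omega\sqrt n$ and $C\sqrt sK^{-1/6}/\mu$. Choose $c_1$ so that $2C_1\Lambda\le\kappa^2\mu^2$. Then
\begin{equation}\label{scales}
\sqrt s\le V\le\mu\sqrt s,\qquad\frac{2C_1\sqrt s}{\mu V}\le\frac{\kappa}{\sqrt\Lambda},\qquad M\sqrt n\le M\varepsilon\le\sqrt s\,\ell^{-4}.
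\end{equation}

For the rest of this step we work on $\mathcal E$ and let $w=w^t=\{\nabla L(y^t)\}^*$. Then $L_w\le L$ and $L_w(y^t)=L(y^t)$. By \eqref{sandwich}, $L(y^t)\le\sqrt d+d^{1/3}\|w\|$. Inserting this in \eqref{grad} gives $\|w\|\le M$. Next, $L_w(y^t)\ge L_u(y^t)$. Applying \eqref{sandwich} to both sides yields
\[
\ip wz+tV\ip wh+C_1\frac{\sqrt s}{\mu}\beta(w)\ge L(z)+tV\Gamma-3M\varepsilon .
\]
This has two consequences. First, $\ip wz\ge L(z)-CM\mu\sqrt s\ge L(z)-M\sqrt{sK}$, so $w\in\mathcal W_{nK^2}$. Second, since $\ip wz\le L(z)$ and $t\ge1/2$, the bounds \eqref{scales} give
\begin{equation}\label{keep}
\ip wh\ge\Gamma-\kappa\beta(w)/\sqrt\Lambda-\ell^{-3}.
\end{equation}

\step{Step 7: Proof of the claim.} Suppose that the claim is false. On $\mathcal E$, each $w=w^t$ then violates \eqref{growth}, so that
\[
\ip wh^2+\beta(w)^2\le\Gamma^2+\kappa^2G^2/\Lambda .
\]
Together with \eqref{keep}, this gives $\beta(w)^2\le2\kappa G\beta(w)/\sqrt\Lambda+2\kappa^2G^2/\Lambda$. Hence
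\begin{equation}\label{small}
\beta(w)\le3\kappa G/\sqrt\Lambda,\qquad\Gamma-3\kappa^2G-\ell^{-3}\le\ip wh\le2G .
\end{equation}
We show that the norm then cannot separate the two candidates.

We first bound the loss of signal at the wrong candidate. Use convexity along the ray, then \eqref{sandwich} with $w=w^{1+\eta}$, and finally \eqref{scales}, \eqref{small} and \eqref{alpha}:
\begin{align}
L(\theta+\xi')-L(x_1)&\le(1-\cos\alpha)\{L_w(y^{1+\eta})-L_w(y^1)\}/\eta\notag\\
&\le\alpha^2\big\{V\ip wh+C_1\mu\sqrt s\,\beta(w)+2\mu^2M\varepsilon\big\}\notag\\
&\le C\alpha^2\kappa G\mu\sqrt{s/\Lambda}\le C_2\kappa G\sin\alpha .\label{drift}
\end{align}
The constant $C_2$ does not depend on $\kappa$. Fix $\kappa\le1/10$ with $C_2\kappa<1/16$.

We next find a direction in which the noise acts strongly. The weight vector $v=(h+z/\|z\|)/2$ has length at most one. Take $w=w^{\cos\alpha}$. As $w\in\mathcal W_{nK^2}$, we have $\ip wz/\|z\|\ge1-o(1)$. So \eqref{order} and \eqref{small} give
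\[
\ip{\nabla L(x_1)}{v[x_1]}=\ip wv\ge G/3 .
\]
Now $v[x_1]=v[x_0+W\tan\alpha]$, and $\|W\tan\alpha\|_\infty\le d^{-1/9}$ with probability $1-o(1)$. By \eqref{stable} and Markov's inequality, $\|v[x_1]-v[x_0]\|\le1/(12M)$ with probability $1-o(1)$. When this and $\mathcal E$ both hold, $\ip{\nabla L(x_1)}{v[x_0]}\ge G/4$. By convexity and \eqref{drift}, the vector $x_1'=x_1+\frac14v[x_0]\sin\alpha$ then satisfies
\[
L(x_1')\ge L(x_1)+\tfrac1{16}G\sin\alpha>L(\theta+\xi').
\]
By exchangeability, $L(\theta+\xi')\ge L(x_0)$ with probability at least $1/2$.

Given $x_0$, passing from $x_1$ to $x_1'$ shifts $W$ by a fixed vector of length at most $1/4$. The laws of $(x_0,x_1)$ and $(x_0,x_1')$ are therefore within $1/10$ in total variation. It follows that
\[
\Prob\big(L(x_1)>L(x_0)\big)\ge\tfrac12-\tfrac1{10}-o(1)>\tfrac14 ,
\]
which contradicts \eqref{pair}. This proves the claim, and with it the theorem.\qed

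\section{Proof of Theorem \ref{thm:mid}}

\step{Step 1: Two events of high probability.} Call a window \emph{suitable for $r_j$} if it contains no other change-point and both of its ends are at least $H$ from $r_j$. Its normalised change is $t\underline\theta_j$ for some $t\ge1$, and so satisfies (A1). Apply Gaussian concentration, and Lemma \ref{lem:sorted} with $x=C\log T$, with union bounds over at most $T^3$ triples. With probability at least $1-C/T$, both of the following hold.
\begin{itemize}
\item[(i)] Every $L_{2,1}(Xg_{s,e}^b)$ is within $\omega\gamma$ of its mean.
\item[(ii)] In every window suitable for some $r_j$, with normalised change $\theta$, each maximiser $b$ satisfies $(|b-r_j|/m_j)^{q+1}\le C\omega^2\log T/\sigma_w(\theta)^2$, where $w$ is the vector of Lorentz weights.
\end{itemize}

\step{Step 2: Isolation.} By (i), a window without a change-point is not significant. In a suitable window, Lemma \ref{lem:slope}(c) and \eqref{lorslope} give
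\[
\E L_{2,1}(\theta+\xi)-\E L_{2,1}(\xi)\ge\int_{1-1/\ell}^1\frac{\sigma_w(t\theta)}{t}\,dt\ge\frac{c\A(\theta)}{\ell}>2\omega\gamma .
\]
Every suitable window is therefore significant.

Suppose that all change-points in the current window $(s,e)$ are at least $18H$ from both ends, as is true initially. If there are none, Phase 1 stops. Otherwise, let $r_j$ be the leftmost. Since $\lambda_T\le H$, some right-expanding window ends in $[r_j+H,r_j+2H)$, and it is suitable. The mirror statement holds for the rightmost change-point. The first significant window thus contains exactly one change-point, which lies within $2H$ of its moving end-point. The restart removes only this change-point and preserves the supposition. By induction, $\hat N=N$ and $|\tilde r_j-r_j|\le\delta_T/10$ for all $j$.

\step{Step 3: Refitting.} Suppose that $|\tilde r_j-r_j|\le\kappa m_j/2$ for all $j$ before a pass with trimming $\kappa\le1/4$. Then
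\[
0\le s_j-r_{j-1}\le\tfrac32\kappa(r_j-r_{j-1}),\qquad0\le r_{j+1}-e_j\le\tfrac32\kappa(r_{j+1}-r_j),
\]
so $(s_j,e_j)$ is suitable for $r_j$. By Step 2, this applies to the first pass. After that pass, (ii), \eqref{lorslope} and (A2) give
\[
(|\tilde r_j-r_j|/m_j)^{q+1}\le C/(C_0^2\ell^2).
\]
Hence $|\tilde r_j-r_j|\le m_j/(8\ell)$, and the argument applies to the second pass as well.

By Lemma \ref{lem:geom}, the normalised change in the second pass is $t\theta_j$ with $1-9/(8\ell)\le t\le1$. Lemma \ref{lem:slope}(c) and \eqref{lorslope} give $\sigma_w(t\theta_j)\ge c\A(\theta_j)$. The stated bound now follows from (ii).\qed

\end{document}
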